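# The Exact Price of Bounded Windows in Cubic-Spline Time Alignment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Platforms that couple simulation models must resample long, irregularly spaced time series. Resampling is easy to distribute when each target value is computed from a small window of source values. The natural cubic spline, which has the least bending energy of all interpolating curves, needs the entire series. We determine exactly how much smoothness a bounded window costs. For every $W\ge3$, we consider deterministic rules that compute each point of an interpolating curve from at most $W$ data values, and we find the best possible ratio of the curve's energy to the spline's, in the worst case over all time ticks and data. The ratio is $4$ for $W=3$, $4/3$ for $W=4$, and $49/48$ for $W=6$, and it has a closed form that depends on the parity of $W$. An explicit linear rule with a sliding window attains it. The matching lower bound covers nonlinear rules that know every tick and choose adaptively which values to read. We also obtain the exact trade-off between smoothness and overlap for a single map-only job with fixed splits.

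## 1. INTRODUCTION

When one simulation model feeds another, the time series passed between them often has to be interpolated onto a finer grid. Haas and Sismanis [9] study this task for the Splash platform. They describe a time alignment as a function applied to a *window*, a subsequence of the source series, and note that windows can be processed in parallel. Cubic splines fit this description only after a tridiagonal system has been solved for the spline constants. They solve it approximately by distributed stochastic gradient descent (DSGD), using a sequence of map-only jobs with slightly overlapping splits.

Their reason for accepting an approximate solution is that it costs only a little smoothness. This raises the question of how much smoothness would be lost by dropping the global computation altogether. The standard measure is the bending energy $\int g''(t)^2\,dt$, which the natural spline minimizes [11]. Substituting approximate constants into the spline formula gives no guarantee in this measure, because each nonzero residual appears as a jump in slope.

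Several lines of work bear on the question. The influence of a data point on a spline decays exponentially, even for irregular ticks [2, 3]. Chebyshev approximation gives explicit decay rates for banded systems [4] and local approximations to finite-element projections [5], and parallel tridiagonal solvers exploit this decay [14]. For cubic splines, such arguments lead to the familiar rate $2-\sqrt3$ per tick, with constants that are not known to be optimal. Favard [6] and de Boor [1] construct local interpolants whose derivatives are within a constant factor of the smallest possible. In the theory of Sobolev extension, the number of data values needed locally is called the *depth* of an operator. Whitney's bounded-depth operator has bounded norm on the line [13], whereas bounded depth and bounded norm can be incompatible in the plane [7]. We know of no earlier determination of the best constant for a given window size, even for linear rules.

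In this paper, we find that constant. Set $\mu=\ln(2+\sqrt3)$. For $W\ge3$, define

$$
n=\lfloor W/2\rfloor-1,\qquad
\nu=\begin{cases}0&W\text{ even}\\ \tfrac12\ln3&W\text{ odd,}\end{cases}
\qquad
\rho_W=\coth^2(n\mu+\nu).
$$

We give a sliding-window rule of width $W$ whose energy is at most $\rho_W$ times that of the spline, for all ticks and data (Theorem 3.1). No deterministic rule that reads at most $W$ data values per target value has a better worst-case guarantee, however it selects them (Theorem 4.1). For even $W$ and contiguous, data-independent windows, the lower bound persists for randomized rules and equally spaced ticks (Theorem 4.3). For one map-only job with fixed splits and $w$ rows of overlap on each side, the best ratio is $\coth^2(w\mu)$, however long the splits are (Theorem 5.1).

| $W$ | 3 | 4 | 5 | 6 | 7 | 8 | 12 | 22 |
|---|---|---|---|---|---|---|---|---|
| $\rho_W-1$ | $3$ | $1/3$ | $0.1005$ | $1/48$ | $0.0069$ | $1/675$ | $7.6\cdot10^{-6}$ | $1.5\cdot10^{-11}$ |

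**Table 1: Optimal relative excess energy (decimals are rounded).**

## 2. BACKGROUND

We first define window rules and then collect some elementary facts about bending energy.

### 2.1 Window Rules

A source series has ticks $s_0<\dots<s_m$ and real values $d_0,\dots,d_m$. The *gap* $[s_i,s_{i+1}]$ has length $h_i$ and secant slope $\delta_i=(d_{i+1}-d_i)/h_i$.

A *rule of width $W$* is given all of the ticks and a target time $t\in[s_0,s_m]$. It reads at most $W$ of the values and returns a number $g(t)$. Each choice of a value to read may depend on the values already seen, and computation is unrestricted. We require that $g(s_i)=d_i$. As with the formulas in [9], the answer does not depend on the target grid to which $t$ belongs, so the rule defines a single curve.

Let $E(g)=\int g''(t)^2dt$, with $E(g)=\infty$ unless $g$ is $C^1$ and $g'$ is absolutely continuous. Let $g^*$ be the natural cubic spline for the series. A rule *has ratio $\rho$* if $E(g)\le\rho E(g^*)$ for every series. A randomized rule uses the same random bits for all $t$, and $E(g)$ is then replaced by its expectation.

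### 2.2 Bending Energy

Every interpolant of finite energy satisfies Holladay's identity [11],

$$
E(g)=E(g^*)+E(g-g^*).\tag{1}
$$

Thus $\rho-1$ also measures the squared relative distance to the exact spline.

Suppose that $g$ vanishes at both ends of a gap of length $h$, with end slopes $u$ and $u'$. Let $t$ lie a fraction $\xi\in(0,1)$ of the way across. The energy of $g$ on the gap is at least each of

$$
\frac4h\,(u^2+uu'+u'^2)\qquad\text{and}\qquad\frac{3\,g(t)^2}{h^3\xi^2(1-\xi)^2}.\tag{2}
$$

The first quantity is the energy of the cubic with these end conditions. The second follows from the Cauchy–Schwarz inequality, since $-g(t)$ is the integral of $g''$ against a tent function of height $h\xi(1-\xi)$.

We say that $g$ is *clamped* at $t$ if $g(t)=g'(t)=0$. Consider functions on one side of a tick that vanish at all ticks and obey a given homogeneous condition at the far end. The least energy of such a function with initial slope $u$ has the form $ku^2$, and we call $k$ the *stiffness*. A free end has stiffness $0$ and a clamped end has stiffness $\infty$.

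By (2), prefixing a gap of length $h$ changes $k$ into $4/h-(2/h)^2/(4/h+k)$. Set $\kappa=2\sqrt3$, and note that $\cosh\mu=2$ and $\sinh\mu=\sqrt3$. For $h=1$, the update of $k/\kappa$ is the addition formula for $\tanh$. Hence $j$ unit gaps act by

$$
\kappa\tanh\alpha\mapsto\kappa\tanh(j\mu+\alpha),\qquad
\kappa\coth\alpha\mapsto\kappa\coth(j\mu+\alpha).\tag{3}
$$

With unit gaps, a clamp at distance $p=j+\xi$, where $0\le\xi<1$, therefore gives stiffness

$$
\kappa\coth\bigl(j\mu+\operatorname{artanh}(\xi\tanh\mu)\bigr)\ \ge\ \kappa\coth(p\mu).\tag{4}
$$

## 3. AN OPTIMAL WINDOW RULE

### 3.1 Formulation with Two Reflections

We start from the piecewise linear interpolant and round its corners. Let $\mathcal H$ be the space of vectors with one coordinate for each end of each gap. At tick $i$, the coordinate $y_i^-$ belongs to the gap on the left and $y_i^+$ to the gap on the right. The inner product weights each coordinate by the length of its gap.

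Let $J$ exchange the two coordinates of each gap. Let $P$ replace both coordinates at an interior tick by

$$
\frac{h_{i-1}y_i^-+h_iy_i^+}{h_{i-1}+h_i},
$$

and set the coordinates at $s_0$ and $s_m$ to zero. Put $Q=I-P$ and $K=P-Q$. Then $P$ and $Q$ are orthogonal projections, and $J$ and $K$ are orthogonal reflections. The data enter through the vector $\beta$ in the range of $P$ whose coordinates at interior tick $i$ equal $(\delta_i-\delta_{i-1})/(h_{i-1}+h_i)$.

Set $\phi(\xi)=\xi(1-\xi)^2$ and $\psi(\xi)=\xi\max(1-2\xi,0)^2$. Given $y,z\in\mathcal H$, define for $0\le\xi\le1$

$$
g(s_i+\xi h_i)=d_i+\xi h_i\delta_i-h_i^2\bigl[y_i^+\phi(\xi)+y_{i+1}^-\phi(1-\xi)+z_i^+\psi(\xi)+z_{i+1}^-\psi(1-\xi)\bigr].\tag{5}
$$

Write $Y=y+z$. The one-sided slopes of $g$ at $s_i$ are $\delta_{i-1}+h_{i-1}Y_i^-$ and $\delta_i-h_iY_i^+$. Thus $g$ is $C^1$ exactly when $PY=\beta$.

On $[0,1]$ we have $\int\phi''^2=4$, $\int\phi''(\xi)\phi''(1-\xi)\,d\xi=-2$, and $\int\psi''^2=8$. The two copies of $\psi$ in (5) do not overlap. Moreover, $\psi-\phi$ is clamped at both ends, so its second derivative is orthogonal to linear functions. It follows that, when $PY=\beta$,

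$$
E(g)=2\langle Y,(2-J)Y\rangle+2\langle z,(2+J)z\rangle.\tag{6}
$$

### 3.2 The Rule

With $n$ and $\nu$ as in Section 1, set

$$
v_j=(KJ)^j\beta,\qquad c_j=(-1)^j\,\frac{\sinh((n-j)\mu+\nu)}{\sinh(n\mu+\nu)},
$$

and use (5) with

$$
y=\beta+2\sum_{j=1}^{n-1}c_jQv_j-c_nKv_n,\qquad
z=c_n\Bigl(P+\frac{\sqrt3}{2}Q\Bigr)v_n.\tag{7}
$$

**THEOREM 3.1.** *For every $W\ge3$, the rule (7) is linear in the data, computes each target value from at most $W$ consecutive rows of the series, and has ratio $\rho_W$.*

The coefficients can be computed with $O(W)$ operations per row. For even $W$ we have $c_n=0$, and the curve is cubic on each gap. For odd $W$ it has extra knots at the midpoints. The case $W=4$ is classical Bessel interpolation with secant slopes at the two ends, and its bound is an instance of the Kantorovich inequality.

The approximation bounds quoted in [9] survive with a factor $\sqrt{\rho_W}$. If the data are samples of $f$, then (1) and the Cauchy–Schwarz inequality give

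$$
E(f-g)^{1/2}\le E(f-g^*)^{1/2}+\bigl((\rho_W-1)E(g^*)\bigr)^{1/2}\le\bigl(\rho_WE(f)\bigr)^{1/2}.
$$

By Rolle's theorem, $|f-g|$ and $|f'-g'|$ are at most $h^{3/2}$ and $h^{1/2}$ times this quantity, where $h=\max_i h_i$.

**Proof.** We first check the width. The coordinates of $v_j$ at tick $i$ depend only on rows $i-j-1,\dots,i+j+1$. We have $Kv_n=Jv_{n-1}$ if $n\ge1$, and $y=0$ if $n=0$. Hence the coordinates of $y$ on gap $i$ depend only on the $2n+2$ rows $i-n,\dots,i+n+1$. For odd $W$, formula (5) also uses $z$, but only at the nearer end of the gap. This adds one row.

Next, $PY=\beta$ by (7). To evaluate (6), we use Jordan's decomposition of two reflections into invariant planes; see [10]. Take an orthonormal eigenbasis of $PJP$ on the range of $P$. An eigenvector $e$ with eigenvalue $\pm1$ would satisfy $Je=\pm e$, and its zero coordinate at $s_0$ would then propagate along the whole series. So every eigenvalue has the form $\cos\theta$ with $0<\theta<\pi$.

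The planes $\operatorname{span}\{e,Je\}$ are mutually orthogonal and invariant under $J$ and $P$. Each has an orthonormal basis, beginning with $e$, in which

$$
J=\begin{pmatrix}\cos\theta&-\sin\theta\\-\sin\theta&-\cos\theta\end{pmatrix},\qquad
K=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$

The rule, the constraint $PY=\beta$, and the energy all split over these planes. On their common orthogonal complement, both the rule and the energy minimizer vanish. It therefore suffices to treat one plane, with $\beta=(1,0)$.

Put $a=2+\cos\theta$ and $b=2-\cos\theta$. For $Y=(1,S)$, equation (6) becomes

$$
\frac a2E(g)=3+F^2+a\langle z,(2+J)z\rangle,\qquad F=aS+\sin\theta.
$$

The natural spline has $z=0$ and minimizes over $S$, so $E(g^*)=6/a$. Setting $N=(-1)^n/\sinh(n\mu+\nu)$, we have $\rho_W=1+N^2$, and it remains to prove that

$$
F^2+a\langle z,(2+J)z\rangle\le3N^2.\tag{8}
$$

Since $KJ$ is a rotation, $v_j=(\cos j\theta,\sin j\theta)$, and (7) gives

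$$
S=2\sum_{j=1}^{n}c_j\sin j\theta-\Bigl(1-\frac{\sqrt3}{2}\Bigr)c_n\sin n\theta.
$$

The relations $c_0=1$ and $c_{j-1}+4c_j+c_{j+1}=0$ yield

$$
2a\sum_{j=1}^nc_j\sin j\theta+\sin\theta=c_n\sin(n+1)\theta-c_{n+1}\sin n\theta.
$$

Using $c_{n+1}+2c_n=\sqrt3N\cosh\nu$, we obtain

$$
F=c_n\Bigl(\sin\theta\cos n\theta+\frac{\sqrt3}{2}a\sin n\theta\Bigr)-\sqrt3N\cosh\nu\,\sin n\theta.
$$

If $W$ is even, then $z=0$ and $F=-\sqrt3N\sin n\theta$, so (8) holds.

If $W$ is odd, then $c_n=N/\sqrt3$ and $\cosh\nu=2/\sqrt3$. Put $p=\cos n\theta$ and $q=(\sqrt3/2)\sin n\theta$. Then $z=c_n(p,q)$ and $F=c_n(p\sin\theta-bq)$. The left side of (8) equals $c_n^2$ times

$$
(p\sin\theta-bq)^2+a\,(ap^2+bq^2-2pq\sin\theta)
=9p^2+12q^2-8\Bigl(p\sin\frac\theta2+q\cos\frac\theta2\Bigr)^2.
$$

Because $9p^2+12q^2=9$, this proves (8). ∎

## 4. LOWER BOUNDS

**THEOREM 4.1.** *For $W\ge3$, no deterministic rule of width $W$ has ratio less than $\rho_W$, even on series with only $W+1$ rows.*

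The proof occupies Sections 4.1–4.3. On such a series, the rule must skip a value at every target time. We show that near the center it cannot afford to skip an interior value. It must therefore ignore the slope at one end of the series, and this forces a clamp near the center.

### 4.1 A Hard Series

Let $L=W-2$. The *block* has ticks $0=s_0<\dots<s_L$ and a central interval $C$, defined as follows.

- For even $W$, the block consists of $2n$ unit gaps, and $C=[n-\frac13,n+\frac13]$.
- For odd $W$, it consists of $n$ unit gaps, a gap of length $2/\sqrt3$, and $n$ more unit gaps. Here $C$ is the closed middle three fifths of the central gap.

We complete the series with ticks $s_{-1}=-\eta$ and $s_{L+1}=s_L+\eta$, where $\eta>0$ is small. Call $(d_{-1},d_0)$ the *left pair*, $(d_L,d_{L+1})$ the *right pair*, and the other $W-3$ values *interior*.

**LEMMA 4.2.** *Let $0<j<L$. Let $f$ be the cubic spline on the block with value $1$ at $s_j$, value $0$ at the other ticks, and slope $0$ at both ends. For a point $t\in C$ that is not a tick, let $D(t)$ be the second quantity in (2), evaluated for $f$ on the gap containing $t$. Then $\inf_t D(t)>24(\rho_W-1)$.*

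**Proof.** By symmetry, assume that $j\le n$. The slopes $u_i=f'(s_i)$ satisfy the usual equations

$$
\frac{u_{i-1}+2u_i-3\delta_{i-1}}{h_{i-1}}+\frac{2u_i+u_{i+1}-3\delta_i}{h_i}=0.\tag{9}
$$

Write $h=h_n$ and $k=\kappa\coth(n\mu)$.

*Case $j<n$.* Here $n\ge2$, so $k\le7/2$. As a function of $u_n$, the least energy to the left of $s_n$ is $k(u_n-\bar u)^2$ plus a constant, where $\bar u$ is the slope obtained with a free end at $s_n$. For that problem, (9) holds for $0<i<n$, and its first term vanishes for $i=n$. Multiplying these equations by $(-1)^i\sinh(i\mu)$ and summing gives

$$
\bar u=(-1)^{n-j}\,\frac{6\cosh(j\mu)}{\cosh(n\mu)}.
$$

The stiffness $k'$ to the right of $s_n$ is $k$ for even $W$ and $\kappa-3/(\kappa+k)$ for odd $W$. In both cases $k'\le k$ and $hk'/2<1.8$. Hence $u_n=k\bar u/(k+k')$ satisfies $|u_n|\ge6/\cosh(n\mu)$. Since $f''(s_n)=-k'u_n$,

$$
|f(s_n+\xi h)|=h|u_n|\,\xi(1-\xi)\Bigl(1+\xi-\frac{hk'\xi}{2}\Bigr)\ge h|u_n|\,\xi(1-\xi)(1-0.8\,\xi).
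$$

For even $W$ we also need points to the left of $s_n$, where

$$
f(s_n-\xi)=-u_n\,\xi(1-\xi)\Bigl(1+\xi+\frac{k\xi}{2}\Bigr)+f(s_{n-1})\,\xi^3.
$$

The last term is nonzero only if $j=n-1$, and then $u_n<0$. So the same lower bound holds on the left.

For even $W$ we have $\xi\le1/3$, which gives $D(t)\ge48/\cosh^2(n\mu)$. This suffices because $\rho_W-1\le\frac43/\cosh^2(n\mu)$. For odd $W$ we have $\xi\le4/5$, which gives $D(t)\ge12/\cosh^2(n\mu)$. This suffices because $\sinh(n\mu+\nu)\ge\frac32\cosh(n\mu)$.

*Case $j=n$.* The Hermite form of $f$ gives

$$
\frac{f(s_n+\xi h)}{\xi(1-\xi)}=\frac1\xi+1-2\xi+h\bigl((1-\xi)u_n-\xi u_{n+1}\bigr).\tag{10}
$$

For even $W$, the spline is symmetric about $s_n$, with $u_n=0$ and $u_{n+1}\le0$. Thus (10) is at least $3$, and $D(t)\ge27>24(\rho_4-1)$.

For odd $W$, eliminating the other slopes from (9) leaves

$$
(2+\sqrt3-\omega)u_n+\tfrac{\sqrt3}{2}u_{n+1}=\tfrac34-3\omega,\qquad
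\tfrac{\sqrt3}{2}u_n+\bigl(\sqrt3+\tfrac k2\bigr)u_{n+1}=-\tfrac94.
$$

Here $k\le4$ and $\omega=1/(2+\sqrt3\coth((n-1)\mu))\in[0,2-\sqrt3]$. Cramer's rule gives $u_n>0$, and the second equation then gives $hu_{n+1}<-0.69$. So (10) is at least $1/\xi+1-1.31\xi\ge1.2$ for $\xi\le4/5$. Therefore $D(t)>2.8$, whereas $24(\rho_W-1)\le24(\rho_5-1)<2.5$. ∎

### 4.2 Removing Adaptivity

Suppose that a rule has ratio $\rho<\rho_W$. We claim that, for all sufficiently small $\eta$, it reads every interior value, for all data and all $t\in C$ other than ticks.

Suppose instead that it skips $d_j$. Adding any amount $\Lambda$ to $d_j$ then leaves $g(t)$ unchanged. Let $f_\eta$ be the natural spline for a unit impulse at $s_j$. Applying (2) to $g-g^*$, using (1), and letting $\Lambda\to\infty$, we find

$$
\frac{3f_\eta(t)^2}{h^3\xi^2(1-\xi)^2}\le(\rho-1)E(f_\eta)\le24(\rho-1).\tag{11}
$$

The last step compares $f_\eta$ with the piecewise cubic that has zero slope at every tick. Each short gap acts as a stiffness $3/\eta$, so the slopes of $f_\eta$ on the block converge to those of $f$ as $\eta\to0$. Hence $(f_\eta(t)-f(t))/(\xi(1-\xi))\to0$ uniformly. For small $\eta$, inequality (11) contradicts Lemma 4.2, and the claim follows.

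At these target times, the rule therefore reads at most three of the four outer values. We now use Ramsey theory to fix which pair is left incomplete, in the spirit of the decision-tree arguments of Moran, Snir, and Manber [12]. We need the following case of Gallai's theorem [8]: for any number of colors there is a $G$ such that every coloring of $\{1,\dots,G\}^2$ contains a monochromatic set $\{\alpha,\alpha+\gamma\}\times\{\alpha',\alpha'+\gamma\}$ with $\gamma\ge1$.

For an integer $M$, choose a finite set $T\subset C$ that avoids the ticks and comes within $1/M$ of every point of $C$. Set all interior values to zero. Call a pair *flat* if its two values agree.

Given $(\alpha,\alpha')$, run the rule at each $t\in T$ with flat pairs of heights $\alpha$ and $\alpha'$. Record the sequence of indices requested, stopping at the first request that completes a pair, if there is one. The list of these records is the color of $(\alpha,\alpha')$. The number of possible colors, and hence $G$, does not depend on $\eta$. Choose a sufficiently small $\eta\le1/(MG)$, and take a monochromatic square.

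Consider the sixteen datasets whose left values lie in $\{\alpha,\alpha+\gamma\}$ and whose right values lie in $\{\alpha',\alpha'+\gamma\}$. Until a pair is completed, the rule has seen at most one value from each pair. Its run up to that request thus coincides with its run on one of the four flat datasets of the square. So all sixteen datasets have the same record at $t$.

The rule cannot complete both pairs. Consequently each $t\in T$ has a *blind side*, common to all sixteen datasets, on which at most one value is read. The output at $t$ does not change if the blind pair is made flat by overwriting an unread value with its partner.

### 4.3 Forcing a Clamp

Multiply the sixteen datasets and the resulting curves by $\eta/\gamma$. This preserves the inequality $E(g)\le\rho E(g^*)$. The values are now at most $1/M$, and the secant slopes on the short gaps are $0$ or $\pm1$.

Let $g$ be the curve for left slope $1$ and right slope $(-1)^W$. Let $l_0,l_1$ be the curves obtained when the right pair is flattened to either of its values. Let $r_0,r_1$ be those obtained when the left pair is flattened instead.

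All of these curves have bounded energy as $M\to\infty$. Along a subsequence they converge in $C^1$ on the block, and energy is lower semicontinuous under this convergence. We keep the same names for the limits. Each limit vanishes at the ticks and has the prescribed end slopes, because slope varies by at most $\sqrt{\eta E}$ across a short gap. Its energy is at most $\rho$ times the least possible for those end slopes. In particular, the curves for the four flat datasets tend to zero.

We bound these least energies by (3). For $g$, reflect a half-block about the center: oddly, with a free end, if $W$ is even, and evenly if $W$ is odd. In the latter case, half of the central gap has stiffness $\sqrt3=\kappa\tanh\nu$. For $l_i$ and $r_i$, clamp at the far end of the block if $W$ is even, and at the far end of the central gap if $W$ is odd. This gives

$$
E(g)\le2\rho\kappa\tanh(n\mu+\nu),\qquad
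E(l_i),E(r_i)\le\begin{cases}\rho\kappa\coth(2n\mu)&W\text{ even}\\ \rho\kappa&W\text{ odd.}\end{cases}\tag{12}
$$

The blind-side property passes to the limit. At every $t\in C$, either $l_0(t)=l_1(t)=0$ or $r_0(t)=r_1(t)=0$, and

$$
|g(t)|\le\max\{|l_0(t)|,|l_1(t)|,|r_0(t)|,|r_1(t)|\}.\tag{13}
$$

Let $Z_l$ be the closure of the interior of $\{t\in C:l_0(t)=l_1(t)=0\}$, and define $Z_r$ similarly. When two closed sets cover an interval, so do the closures of their interiors. Thus $Z_l\cup Z_r=C$. Both $l_i$ are clamped at every point of $Z_l$, and both $r_i$ at every point of $Z_r$.

Suppose that $Z_l$ and $Z_r$ are disjoint. By connectedness one of them, say $Z_l$, is all of $C$, so $l_0$ is clamped at the left end of $C$. Put $x=e^{-2(n\mu+\nu)}$ and $R(x)=(1+x)/(1-x)$. Then $\rho_W=R(x)^2$, and $R(x+x')\ge R(x)R(x')$ for $x,x'\ge0$ with $x+x'<1$. For even $W$, we use (4), $e^{2\mu/3}>2.4$, and $x<0.4$ to get

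$$
E(l_0)\ge\kappa R(e^{2\mu/3}x)\ge\kappa R(2x+x^2)\ge\rho_W\kappa\coth(2n\mu).
$$

For odd $W$, a clamp a fraction $\xi$ into the central gap has stiffness $\kappa/\xi$ at $s_n$. By (3),

$$
E(l_0)\ge\kappa\coth\bigl(n\mu+\operatorname{artanh}\tfrac15\bigr)=\kappa R(2x)\ge\rho_W\kappa.
$$

Both inequalities contradict (12).

Hence $Z_l$ and $Z_r$ share a point $t$, and (13) shows that $g$ is clamped there. For even $W$, its energy is at least $\kappa[\coth(t\mu)+\coth((2n-t)\mu)]$. For odd $W$, it is at least $\kappa[\chi(\xi)+\chi(1-\xi)]$, where

$$
\chi(\xi)=\coth(n\mu+\operatorname{artanh}\xi)=\frac{1+\xi\tanh(n\mu)}{\xi+\tanh(n\mu)}.
$$

Both expressions are convex and symmetric about the center, so

$$
E(g)\ge2\kappa\coth(n\mu+\nu).
$$

Comparison with (12) gives $\rho\ge\rho_W$. This contradiction proves Theorem 4.1. ∎

### 4.4 Equally Spaced Ticks

The hard series above has two very short gaps. For contiguous windows of even width, a triangle wave on a regular grid is already a worst case.

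**THEOREM 4.3.** *Let $W\ge4$ be even. Suppose that a possibly randomized rule computes $g(t)$ from at most $W$ consecutive rows that span $t$ and are chosen independently of the data values. Then it cannot have ratio less than $\rho_W$, even on series with equally spaced ticks.*

**Proof.** Use ticks $0,1,\dots,2nM$, and enlarge each window to exactly $W$ rows. Sample a triangle wave with slopes $\pm1$ and corners at $n,3n,\dots,(2M-1)n$. Choosing slope zero at each corner and using (3) shows that $E(g^*)\le2M\kappa\tanh(n\mu)$.

A rule with finite ratio reproduces any given straight line almost surely. Fix random bits for which this holds for all lines of the wave and for which the finitely many curves below have finite energy.

For a corner $c$, let $V_c$ be the V-shaped function formed by the two lines through it, and let $g_c$ be the output on samples of $V_c$. The open set $O_c=\{g_c\ne V_c\}$ contains only times whose window has $c$ in its interior. Each window has exactly one corner in its interior. Hence the sets $O_c$ are disjoint, and the output $g$ on the wave equals $g_c$ on $O_c$. Since $g_c''=0$ almost everywhere outside $O_c$, we have $E(g)\ge\sum_cE(g_c)$.

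Discard the first and last corners. For each remaining corner, choose $p,q\ge0$ maximal such that $O_c$ is dense in $(c-p,c+q)$. Then $p,q\le2n$. By maximality, $g_c$ has the value and slope of the corresponding line at both endpoints. By (4) and the concavity of $\tanh$,

$$
E(g_c)\ge\kappa\min_u\bigl[(u-1)^2\coth(p\mu)+(u+1)^2\coth(q\mu)\bigr]
=\frac{4\kappa}{\tanh(p\mu)+\tanh(q\mu)}
\ge2\kappa\coth\frac{(p+q)\mu}{2}.
$$

These $M-2$ intervals are disjoint, because disjoint open sets cannot be dense in a common interval. Their total length is thus at most $2nM$, and Jensen's inequality gives

$$
E(g)\ge2(M-2)\,\kappa\coth\frac{nM\mu}{M-2}.
$$

Let $M\to\infty$. ∎

## 5. CONSEQUENCES FOR MAPREDUCE

A mapper sees far more than one window, so long splits might be expected to improve on $\rho_W$. They do not. Fix a set of boundary rows. In a map-only job with *overlap $w$*, each mapper outputs the curve between two successive boundaries. It may use the rows in that range and $w$ further rows on each side.

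**THEOREM 5.1.** *Let $w\ge1$, and suppose that some boundary $c$ satisfies $w<c<m-w$. The best ratio of a single map-only job with overlap $w$, over all ticks and data, is $\coth^2(w\mu)$. The lower bound holds even if the mappers know all ticks and share random bits.*

**Proof.** Theorem 3.1 with $W=2w+2$ gives the upper bound.

For the lower bound, put $w$ unit gaps on each side of $s_c$, followed on each side by a gap of length $\eta$. Take zero data in rows $c-w,\dots,c+w$, and continue beyond them on both sides along ramps of slope $1$. By (3), $E(g^*)\le2\kappa\tanh(w\mu)$.

The mapper to the left of $c$ behaves identically if the right ramp is replaced by zeros. On that modified series, the mapper to the right sees only zeros, so it must output zero almost surely. Finite energy then forces the left mapper's curve to have slope $0$ at $s_c$. Thus $g$ is clamped at $s_c$ on the original series as well, and

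$$
E(g)\ge2\min_u\Bigl[\kappa\coth(w\mu)\,u^2+\frac{3(u-1)^2}{\eta}\Bigr].
$$

The right side tends to $2\kappa\coth(w\mu)$ as $\eta\to0$. ∎

For example, a single job with five rows of overlap produces a $C^1$ interpolant whose energy exceeds the optimum by less than eight parts per million. This holds for any tick spacing and requires no step-size selection. For comparison, DSGD used ten scans in the experiments of [9], although convergence there was measured by the residual.

## 6. CONCLUSIONS

We have determined the worst-case smoothness attainable by deterministic interpolation rules of every width $W\ge3$. The optimum is reached by a linear sliding-window formula, and it cannot be improved by nonlinearity, adaptive selection of values, or knowledge of all the ticks. The same formula is optimal for a single map-only job with fixed, overlapping splits.

Two questions remain open. We do not know whether randomization can beat $\rho_W$ outside the settings of Theorems 4.3 and 5.1. We also do not know the corresponding constants for splines of higher degree, where several derivatives must be matched at each tick and the decomposition into planes no longer applies.
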